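\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]

\title[Matrix Integrals and Wang Tiles]{Matrix Integrals, Wang Tiles, and Differential Transcendence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Novak showed that the genus expansion of the integral of $\exp(qN\Tr XYX^*Y^*)$ over pairs of unitary matrices is governed by quasimodular forms. We show that replacing the commutator by a set of Wang tiles turns the genus one free energy into the logarithm of Lind's zeta function. Its vanishing is therefore undecidable, and this remains so for two matrices. We then consider potentials of sufficiently large degree in two unitary or Hermitian matrices, with algebraically independent coefficients. We prove that their free energies of all genera, together with all derivatives, are algebraically independent over $\C(q)$. In particular, the planar free energy satisfies no algebraic differential equation. The same holds for cubic potentials with algebraically independent coefficients in sufficiently many matrices.
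\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
The large $N$ expansion of a matrix integral produces a sequence of power series $F_0,F_1,F_2,\dots$, the free energies of genus $0,1,2,\dots$. Since the work of Br\'ezin, Itzykson, Parisi, and Zuber \cite{BIPZ}, a central aim of the subject has been to identify these series. The answers found for particular models include algebraic functions \cite{BMJ}, solutions of nonlinear differential equations \cite{BBM,BMEP}, and quasimodular forms \cite{Novak}. Integrals over two or more matrices are widely regarded as unsolvable in general \cite{KZ}, but we know of no theorem to this effect.

This paper proves one. For a generic two-matrix potential of sufficiently large degree, the series $F_0,F_1,F_2,\dots$ satisfy no algebraic differential equation, separately or jointly. The proof grows out of the commutator integral studied by Novak \cite{Novak}, which is the one-tile case of a matrix integral attached to any set of Wang tiles.

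\subsection{Commutator integrals}
Let $X_1,\dots,X_k$ be independent $N\times N$ random matrices. In the \emph{unitary case} they are Haar distributed, and a monomial is a nonempty reduced word in the $X_i$ and $X_i^*$. In the \emph{Hermitian case} they are GUE matrices with entries of variance $1/N$, and a monomial is any nonempty word in the $X_i$. A \emph{potential} $V$ is a linear combination of monomials. As formal power series in $q$,
\begin{equation}
  \log \E\, e^{qN\Tr V}=\sum_{d=1}^\infty\frac{q^d}{d!}L_N^d,
\end{equation}
where $L_N^d$ is the $d$th cumulant of $N\Tr V$. The free energies of $V$ are defined by
\begin{equation}
\label{eqn:FreeEnergy}
  L_N^d\sim\sum_{g=0}^\infty N^{2-2g}F_g^d\quad(N\to\infty),
  \qquad F_g(q)=\sum_{d=1}^\infty\frac{q^d}{d!}F_g^d .
\end{equation}
Our results concern these series. When $V$ is selfadjoint and $q$ is real and small, they converge and give the true asymptotics of the integral. See \cite{CGM,GN} for the unitary case and, under a convexity assumption, \cite{MS} for the Hermitian case.

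The following theorem is due to Novak \cite{Novak}; the leading order goes back to Palheta, Barbosa, and Novaes \cite{PBN}.

\begin{thm}[\cite{Novak}]
\label{thm:Novak}
The unitary potential $XYX^*Y^*$ has $F_0=0$ and $e^{F_1}=\prod_{n\geq1}(1-q^n)^{-1}$. For $g\geq2$, its free energy $F_g$ is a polynomial in the Eisenstein series $E_2,E_4,E_6$.
\end{thm}

By Ramanujan's differential equations, all of these free energies and all of their derivatives lie in a single field of transcendence degree at most four over $\C(q)$. A series $f$ is \emph{differentially transcendental} if $f,f',f'',\dots$ are algebraically independent over $\C(q)$. One more commutator is enough to produce such a series.

\begin{thm}
\label{thm:TwoCommutators}
The unitary potential $X_1YX_1^*Y^*+X_2YX_2^*Y^*$ has $F_0=0$ and
\begin{equation*}
  e^{F_1}=\prod_{n=1}^\infty\frac{1}{1-2q^n}.
\end{equation*}
This series $F_1$ is differentially transcendental.
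\end{thm}

\subsection{Wang tiles}
A Wang tile is a unit square with colored sides, recorded as the list $(a,b,a',b')$ of its bottom, right, top, and left colors. A tiling by a finite set $T$ of Wang tiles is a map $\Z^2\to T$ in which adjacent tiles agree on their common side. Let $p_\Lambda$ be the number of tilings invariant under a subgroup $\Lambda\subseteq\Z^2$ of finite index. Lind \cite{Lind} introduced the zeta function
\begin{equation}
  \zeta_T(q)=\exp\sum_\Lambda\frac{p_\Lambda}{[\Z^2:\Lambda]}\,q^{[\Z^2:\Lambda]}.
\end{equation}
We take independent Haar unitaries $X_a$ and $Y_b$ indexed by the colors, and form the potential
\begin{equation}
  V_T=\sum_{(a,b,a',b')\in T}X_aY_bX_{a'}^*Y_{b'}^*.
\end{equation}

\begin{thm}
\label{thm:Lind}
For every finite set $T$ of Wang tiles, the potential $V_T$ has $F_0=0$ and $e^{F_1}=\zeta_T$. From $T$ one can also compute a sum of $|T|$ monomials in two unitary matrices with the same $F_0$ and $F_1$.
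\end{thm}

Thus the Euler product in Theorem \ref{thm:Novak} is the zeta function of a single tile. Larger tile sets can simulate Turing machines \cite{Berger,Robinson}, and this has the following consequence.

\begin{thm}
\label{thm:Undecidable}
Consider potentials with integer coefficients in two matrices. In both the unitary and the Hermitian case, the following problems are undecidable.
\begin{enumerate}
\item Given $V$, determine whether $F_1=0$.
\item Given $V$ and $W$, determine whether the coefficient of $y^4$ in the planar free energy $F_0$ of $V+yW$ is the zero series.
\end{enumerate}
\end{thm}

\subsection{Generic potentials}
Call a potential of degree $D$ in $k$ matrices \emph{generic} if the coefficients of all monomials of length at most $D$ are algebraically independent over $\Q$. Almost every potential is generic. So is almost every selfadjoint potential, because the selfadjoint potentials are a real form of the space of all potentials. The following is our main result.

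\begin{thm}
\label{thm:Main}
There are absolute constants $D_0$ and $k_0$ with the following property. Let $V$ be a generic potential of degree $D$ in $k$ unitary matrices, or in $k$ Hermitian matrices. Suppose that either
\begin{equation*}
  k\geq2\ \text{ and }\ D\geq D_0,\qquad\text{or}\qquad k\geq k_0\ \text{ and }\ D\geq3 .
\end{equation*}
Then the series
\begin{equation*}
  \frac{\mathrm{d}^j}{\mathrm{d}q^j}F_g(q),\qquad g\geq0,\ j\geq0,
\end{equation*}
are algebraically independent over $\C(q)$.
\end{thm}

Functions satisfying algebraic differential equations are closed under arithmetic, composition, inversion, and integration. Hence the planar free energy of such a potential cannot be built by these operations from algebraic, hypergeometric, elliptic, modular, or Painlev\'e functions. Moreover, no algebraic differential equation relates a free energy to those of lower genus.

Two matrices are necessary. For one unitary matrix $F_g=0$ when $g\geq1$ \cite{DS}, and for one Hermitian matrix $F_0'$ is algebraic \cite{BIPZ,BMJ}. In the Hermitian case degree three is also necessary, since a quadratic potential gives a Gaussian integral. The constants $D_0$ and $k_0$ are effective but large, and we do not estimate them. Theorem \ref{thm:Main} makes no claim about an individual potential with rational coefficients.

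The proof degenerates a generic potential to one whose leading diagrams are flat. These diagrams are two square grids sewn along their boundaries, with $g$ handles along one seam. Each grid carries a computation which reads $g$ and allows only a very sparse set of grid sizes.

Several ingredients have precedents. Matrix models for covers of a torus were studied by Kostov and Staudacher \cite{KS}, and the suppression of curvature in planar diagrams by Kazakov, Staudacher, and Wynter \cite{KSW}. Surfaces built from Wang tiles appear in \cite{CGG}. Garrabrant and Pak \cite{GP} embedded computations in pattern avoidance to rule out linear differential equations. In the physics literature, the halting problem has also been built into a large $N$ field theory \cite{Mir}.

\section{Polygon Gluings}
\label{sec:Gluings}
We first recall how free energies count surfaces, and then isolate a class of words for which the surfaces of least genus are flat.

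\subsection{Genus expansion}
Let $\kappa_g(w_1,\dots,w_d)$ be the coefficient of $N^{2-2g}$ in the joint cumulant of $N\Tr w_1,\dots,N\Tr w_d$. It is multilinear, and
\begin{equation}
\label{eqn:Multilinear}
  F_g(q)=\sum_{d=1}^\infty\frac{q^d}{d!}\kappa_g(\underbrace{V,\dots,V}_d).
\end{equation}
Draw each monomial $w_i$ as an oriented polygon whose sides are labelled by its letters. A \emph{gluing} is a pairing of all sides in which each label is paired with its adjoint. Identifying paired sides with opposite orientations gives a closed oriented surface. We write $\chi$ for its Euler characteristic, and $\val(z)$ for the \emph{valence} of a vertex $z$, the number of corners at $z$.

In the Hermitian case, Wick's formula says that $\E\prod_iN\Tr w_i$ is the sum of $N^\chi$ over all gluings. In the unitary case we use the Weingarten formula \cite{CS} in the form given by Matsumoto and Novak \cite{MN}. For $N\geq n$,
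\begin{equation}
\label{eqn:Weingarten}
  \E\prod_{l=1}^nX_{i_lj_l}\overline{X_{i'_lj'_l}}
  =\sum_{\sigma,\rho\in\mathrm{S}_n}\prod_{l=1}^n\delta_{i_l,i'_{\sigma(l)}}\delta_{j_l,j'_{\rho(l)}}
  \sum_{r=0}^\infty\frac{(-1)^r\,\vec W^r(\sigma^{-1}\rho)}{N^{n+r}} .
\end{equation}
Here $\vec W^r(\pi)$ counts the factorizations $\pi=\tau_1\cdots\tau_r$ into transpositions which are monotone, meaning that their larger entries weakly increase. Moments with unequal numbers of $X$ and $\overline X$ vanish.

Accordingly, a \emph{branched gluing} consists of two pieces of data for each matrix $X$: a bijection $\sigma$ from the sides labelled $X$ to those labelled $X^*$, and a monotone sequence $\tau_1,\dots,\tau_{r_X}$ of transpositions of the sides labelled $X$. Sides are ordered as they appear in $w_1,\dots,w_d$. To obtain a surface, divide every side labelled $X$ or $X^*$ into $r_X+1$ equal segments, numbered $0,\dots,r_X$ along $X$ and in reverse along $X^*$. Then glue the segments numbered $j$ using $\sigma\tau_1\cdots\tau_j$. Surfaces of this kind were used by Magee and Puder \cite{MP}.

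Suppose that $X$ occurs $n_X$ times. Each transposition accounts for $n_X-1$ vertices at division points, one of valence four and the rest of valence two. The other vertices, which we call \emph{original}, correspond to the free matrix indices. If there are $v$ of them, and $r=\sum_Xr_X$, then
\begin{equation}
\label{eqn:Euler}
  \chi=d-\frac12\sum_{i=1}^d|w_i|+v-r,
\end{equation}
where $|w|$ is the length of $w$. So \eqref{eqn:Weingarten} expresses $\E\prod_iN\Tr w_i$ as the sum of $(-1)^rN^\chi$ over all branched gluings. Those with $r=0$ are the ordinary gluings.

A monotone sequence is uniquely determined by its restrictions to the connected components of the surface. In both cases the sum therefore factors over components, and passing to cumulants retains exactly the connected surfaces.

\begin{thm}
\label{thm:Expansion}
In the Hermitian case, $\kappa_g(w_1,\dots,w_d)$ is the number of connected gluings of genus $g$. In the unitary case, it is the sum of $(-1)^r$ over the finitely many connected branched gluings of genus $g$.
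\end{thm}

\subsection{Right-angled words}
Let $\A$ be a finite alphabet with a fixed point free involution $a\mapsto\bar a$ and a \emph{type} function $\iota\colon\A\to\Z/4$. A nonempty word is \emph{right-angled} if
\begin{equation}
\label{eqn:RightAngled}
  \iota(b)=\iota(\bar a)+1
\end{equation}
for each of its corners, that is, for each pair $ab$ of cyclically consecutive letters. Its \emph{curvature} is
\begin{equation}
  c(w)=1-\frac{|w|}{4}.
\end{equation}

We realize the pairs $\{a,\bar a\}$ by independent random matrices. In the unitary case each pair is $\{X,X^*\}$. In the Hermitian case it is $\{(X\pm iY)/\sqrt2\}$, so that Wick's formula pairs $a$ only with $\bar a$. A gluing of right-angled words always pairs $a$ with $\bar a$. We call it \emph{flat} if it is unbranched and every vertex has valence four.

Around an original vertex, a corner $ab$ is followed by a corner $\bar b\,b'$, and $\iota(b')=\iota(b)+1$. The valence is therefore a positive multiple of four, so $v\leq\frac14\sum|w_i|$. By \eqref{eqn:Euler} we get $\chi\leq\sum c(w_i)$, with equality exactly for flat gluings.

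\begin{thm}
\label{thm:Flat}
Let $w_1,\dots,w_d$ be right-angled. If $2-2g>\sum c(w_i)$, then $\kappa_g(w_1,\dots,w_d)=0$. If $2-2g=\sum c(w_i)$, then $\kappa_g(w_1,\dots,w_d)$ is the number of connected flat gluings.
\end{thm}

\subsection{Periodic tilings}
\label{sec:Periodic}
The monomials of $V_T$ are right-angled when the letters $X_a,Y_b^*,X_a^*,Y_b$ are given types $0,1,2,3$. They have curvature zero, so $F_0=0$ and $F_1^d$ counts connected flat gluings of $d$ numbered tiles.

A gluing of tiles is specified by the two permutations sending each tile to its right and upper neighbors. It is flat when they commute, and connected when they act transitively. There are $(d-1)!$ transitive actions of $\Z^2$ on $\{1,\dots,d\}$ with a given stabilizer $\Lambda$ of index $d$, and each admits $p_\Lambda$ matching assignments of tiles. Thus
\begin{equation}
  F_1^d=(d-1)!\sum_{[\Z^2:\Lambda]=d}p_\Lambda ,
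\end{equation}
which is the first assertion of Theorem \ref{thm:Lind}.

\section{Reduction to Two Matrices}
\label{sec:Two}
We now encode any alphabet in two matrices $X,Y$ while retaining what we need of Theorem \ref{thm:Flat}. The argument is of small cancellation type; compare the work of Calegari and Walker \cite{CW} on stable commutator length. The code must work for all $d$ and $g$ at once.

\subsection{Code words}
Put $(\xi_0,\xi_1,\xi_2,\xi_3)=(X,Y,X^*,Y^*)$, where $X^*=X$ and $Y^*=Y$ in the Hermitian case. For $a\in\A$, let $\pi_a=\xi_{\iota(a)}$ if $\iota(a)$ is odd, and $\pi_a=\xi_{\iota(a)}Y$ if $\iota(a)$ is even.

Fix a large integer $m$. For one letter $a$ from each pair $\{a,\bar a\}$, let $B_a$ be a product of $m$ blocks of the form $(XY)^jX$. Choose the exponents $j$ from $\{1,\dots,m|\A|\}$, with no exponent used twice in the whole construction. Define the code words
\begin{equation}
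  C_a=\pi_aB_a\pi_{\bar a}^*,\qquad C_{\bar a}=C_a^* .
\end{equation}
For every $a\in\A$, the first letter of $C_a$ is $\xi_{\iota(a)}$.

In a code word, two equal letters are adjacent only where two blocks meet. Three successive such places determine an ordered pair of exponents, and hence determine the code word and the position within it. So there is $p=O(m)$ such that no word of length $p$ occurs at two different places in the family $(C_a)_{a\in\A}$. The least length $L$ of a code word is at least $m^2$. We fix $m$ so that
\begin{equation}
\label{eqn:Long}
  L\geq20(3p+3).
\end{equation}

Given a right-angled word $w$, replace each letter $a$ by $C_a$. By \eqref{eqn:RightAngled}, two letters meeting at the junction of two code words involve different matrices. In the unitary case the encoded word is therefore cyclically reduced. We call it $\widehat w$, and note that branched gluings of such words have no vertex of valence one.

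In the Hermitian case, we obtain $\widehat w$ by also replacing each factor $XX$ with $X^2-1$. These factors are disjoint. Pairing the two letters of one of them in Wick's formula replaces it by the identity. By inclusion and exclusion, $\kappa_g(\widehat w_1,\dots,\widehat w_d)$ counts the connected genus $g$ gluings of the encoded words which have no vertex of valence one.

\subsection{Curvature bound}
Fix a gluing of the encoded words $w_1,\dots,w_d$ with no vertex of valence one, possibly branched in the unitary case. Division points count as corners, and glued pairs of segments as edges. A corner between two code words is a \emph{main corner}.

Give each letter length one, and parametrize every copy of $C_a$ by $[0,|C_a|]$. An edge is \emph{coherent} if it lies between a copy of some $C_a$ and a copy of $C_{\bar a}$, and identifies each of its points $s$ on the first with the point $|C_a|-s$ on the second. We make two observations.

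\smallskip
\noindent
(A) At a vertex of valence two with no main corner, if one edge is coherent then so is the other.

\smallskip
\noindent
(B) An arc of a polygon boundary which consists of incoherent edges, and whose interior vertices have valence two, has length less than $3p+3$.

\smallskip
The first is immediate. For the second, an arc of this kind with length $3p+3$ would be glued to a single arc of a polygon boundary. Each of the two arcs contains at most one main corner. Hence $p$ consecutive letters of one code word would be glued to $p$ consecutive letters of a code word. By the choice of $p$, the edges between them would be coherent.

Delete the interiors of the coherent edges from the $1$-skeleton of the surface, and call the components that remain \emph{clusters}. For a cluster $K$, let $h$ be the number of ends of coherent edges at $K$, let $\nu$ be the number of main corners at $K$, and let $\ell$ be the total length of polygon boundary lying along $K$. Put
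\begin{equation}
  \eta=\sum_{z\in K}(\val(z)-2),
\end{equation}
the sum being over the vertices of $K$. Every term is nonnegative. Since $K$ is connected, $\eta\geq h-2$, with equality exactly when $K$ is a tree. We claim that
\begin{equation}
\label{eqn:Cluster}
  \nu\leq2\eta .
\end{equation}

The polygon boundaries along $K$ consist of $h$ maximal arcs, some of which may be single corners, and possibly some entire boundaries. Hence $\nu\leq h+\ell/L$. At most $3\eta$ corners lie at vertices of $K$ of valence three or more. Cutting at these corners and using (B) and \eqref{eqn:Long}, we find
\begin{equation}
  \frac{\ell}{L}\leq\frac{h+3\eta}{20}\leq\frac{4\eta+2}{20}.
\end{equation}
If $\ell\geq L$, then $\eta\geq5$, and
\begin{equation}
  \nu\leq\eta+2+\frac{4\eta+2}{20}<2\eta .
\end{equation}

Now suppose that $\ell<L$. No entire boundary lies along $K$, and each of the $h$ arcs contains at most one main corner, so $\nu\leq h$. Consider the following permutation of the corners at $K$. If the next edge along the polygon is incoherent, traverse it. If it is coherent, jump across it to the adjacent corner at the same vertex.

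Start from a main corner between $C_a$ and $C_b$. Until the next main corner, this walk stays on copies of $C_b$ and $C_{\bar b}$. Measure position from the beginning of $C_b$, or from the end of $C_{\bar b}$. Jumps do not change this position, and the total distance traversed is less than $L$, so the walk cannot reach the end of a copy of $C_b$. The next main corner therefore lies between $C_{\bar b}$ and some $C_{b'}$, and $\iota(b')=\iota(b)+1$. It follows that the number of main corners in each orbit is a multiple of four. If $\nu=0$, then \eqref{eqn:Cluster} is clear. Otherwise $\nu\geq4$, and
\begin{equation}
\label{eqn:Chain}
  2\eta\geq2h-4\geq2\nu-4\geq\nu .
\end{equation}

This proves the claim. The sum of $\eta$ over all clusters is $2(d-\chi)$, and the sum of $\nu$ is $\sum|w_i|$. We conclude that
\begin{equation}
\label{eqn:EncodedBound}
  \chi\leq\sum_{i=1}^dc(w_i).
\end{equation}

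\subsection{The case of equality}
Suppose that equality holds in \eqref{eqn:EncodedBound}. Then every cluster has $\ell<L$ and is of one of two kinds. If $\nu=0$, all its vertices have valence two, and by (A) it is a single vertex. If $\nu>0$, then by \eqref{eqn:Chain} it is a tree with four arcs. Each arc contains one main corner, and these four corners lie in one orbit of the walk.

Every copy of a code word contains a coherent edge, since $\ell<L$. Two successive coherent edges on that copy are separated by an arc with no main corner, so they meet at a cluster of the first kind. The coherent edges of the copy thus form an interval, which is glued to a single other copy. This defines a gluing of the original words $w_1,\dots,w_d$. Its vertices are the clusters of the second kind, so it is flat. It is connected if the encoded gluing is, because every incoherent edge joins polygons which meet at one of these vertices. Conversely, a flat gluing of $w_1,\dots,w_d$ gives an encoded gluing of the same surface, with all edges coherent.

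In the unitary case, no other encoded gluings attain equality. Indeed, suppose that a cluster of the second kind has an edge. Let $z$ be one of its leaves, with valence $j\geq2$ in the surface. The corners at $z$ are related by jumps, so either all are main or none is. If none is, then $j=2$ contradicts (A), while $j\geq3$ gives an arc with no main corner.

So all corners at $z$ are main. List them as $a_1b_1,\dots,a_jb_j$, where $a_{i+1}=\bar b_i$ and the incoherent edge glues the end of $C_{a_1}$ to the beginning of $C_{b_j}$. Then $C_{\bar a_1}$ and $C_{b_j}$ have the same first letter. Since $\xi_0,\dots,\xi_3$ are distinct, we get
\begin{equation*}
  \iota(\bar a_1)=\iota(b_j)=\iota(\bar a_1)+j,
\end{equation*}
so $j\geq4$. Two leaves would carry at least eight main corners, which is impossible. Hence all edges are coherent, and every vertex without a main corner has valence two. In particular $r=0$.

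Together with Theorem \ref{thm:Expansion}, this proves the following.

\begin{thm}
\label{thm:Encoding}
For each typed alphabet $\A$ there is a computable map $w\mapsto\widehat w$ from right-angled words to potentials in two matrices with integer coefficients, with the following properties.
\begin{enumerate}
\item If $2-2g>\sum c(w_i)$, then $\kappa_g(\widehat w_1,\dots,\widehat w_d)=0$.
\item If $2-2g=\sum c(w_i)$, then $\kappa_g(\widehat w_1,\dots,\widehat w_d)$ is nonnegative. It is positive exactly when $w_1,\dots,w_d$ have a connected flat gluing.
\item In the unitary case each $\widehat w$ is a monomial, and the quantity in (2) equals the number of connected flat gluings.
\end{enumerate}
\end{thm}

Applying this to the monomials of $V_T$ completes the proof of Theorem \ref{thm:Lind}.

\section{Computation on Surfaces}
\label{sec:Computation}
Next we construct a finite set of right-angled words whose flat gluings of genus $g$ carry out a prescribed computation with input determined by $g$.

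\subsection{Pictures}
We now use Wang tiles with a special border color $\#$, which never occurs on two opposite sides of a tile. Let $I,J\subseteq\Z$ be intervals. A \emph{bordered tiling} of $I\times J$ is a tiling in which $\#$ occurs exactly on the boundary. A \emph{picture} is a bordered tiling of a finite rectangle.

Let $M$ be a deterministic Turing machine with a one-sided tape and a distinguished signal state. On input $u\geq0$, it starts with tape $\triangleright1^u00\cdots$ and its head on the first cell. We say that it \emph{signals at time $n$} if, in its $n$th configuration, the head is on the first cell in the signal state. Following the standard method \cite{Berger,Robinson}, we build a tile set $T_M$ in layers. A tile of $T_M$ is a triple of tiles, one from each layer below, with the same sides colored $\#$.

The first layer is a tile set which tiles the plane but has no doubly periodic tiling. Such a set exists by Berger's theorem \cite{Berger}. Any side may be recolored $\#$. This layer admits square pictures of every size $n\geq2$.

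The second layer has colors $0,1$ and five tiles. Four of them have equal colors on opposite sides. The fifth, the \emph{rook}, has $0$ on the left and bottom, and $1$ on the right and top. A left or bottom $0$ may be recolored $\#$, and so may a right or top $1$. A finite row or column then contains exactly one rook, while a periodic one contains none. Hence a picture must be square, and there is no periodic bordered strip. Placing rooks on the diagonal gives a square picture of any size $n\geq2$.

The third layer simulates $M$. Write a configuration as a row of symbols, with the scanned symbol also recording the state. One step replaces each symbol $\beta$, with neighbors $\alpha$ and $\gamma$, by a symbol $\phi(\alpha,\beta,\gamma)$. For each triple, take the tile with bottom $\beta$, top $\phi(\alpha,\beta,\gamma)$, left $(\alpha,\beta)$, and right $(\beta,\gamma)$. Borders are governed by three rules.
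\begin{enumerate}
\item The neighbor $\alpha$ or $\gamma$ may be missing. It is then treated as an unscanned blank, and the corresponding side is colored $\#$.
\item The bottom may be recolored $\#$ if the triple occurs in an initial row $\triangleright1^u0^l$ with $u\geq0$ and $l\geq1$.
\item The top may be recolored $\#$, except that when $\alpha$ is missing we require $\beta$ to be scanned in the signal state.
\end{enumerate}
A tile is \emph{marked} if its bottom is $\#$ and $\beta=1$. A marked tile has no other side colored $\#$. The head stays within the first $n$ cells during the first $n$ configurations, so the rows of an $n\times n$ picture are exactly these configurations.

\begin{thm}
\label{thm:Pictures}
The tile set $T_M$ has no doubly periodic bordered tiling of the plane and no periodic bordered tiling of a strip, and all of its pictures are square. An $n\times n$ picture with $u$ marked tiles exists if and only if $n\geq u+2$ and $M$ signals at time $n$ on input $u$. The marked tiles are consecutive in the bottom row.
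\end{thm}

\subsection{Pillows}
Take two pictures, trim each along the midlines of its boundary tiles, and sew them back to back. Two half tiles form a square, two quarter tiles form a bigon, and the result is a sphere. We now write down these polygons, together with a $12$-gon which creates a handle.

Number the four directions counterclockwise by $\Z/4$. Record a side of a tile as a pair $x=(\delta,\text{color})$, where $\delta$ is its direction, and put $\bar x=(\delta+2,\text{color})$. The alphabet $\A$ has letters $x^+$ and $x^-$ for each $x$. It also has letters $(x,y)^+$ and $(x,y)^-$ whenever $x$ and $y$ have the same direction. The involution is
\begin{equation}
  \overline{x^\pm}=\bar x^{\pm},\qquad\overline{(x,y)^\pm}=(\bar x,\bar y)^\mp .
\end{equation}
A letter with sign $\epsilon$ and direction $\delta$ has type $-\epsilon\delta$.

For $t\in T_M$, list the sides not colored $\#$ counterclockwise as $t_1,t_2,\dots$, starting just after the sides colored $\#$ if there are any. Let $\W_M$ consist of the following words.
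\begin{enumerate}
\item[(a)] For tiles $s,t$ with no border side,
\begin{equation*}
  s_1^+s_2^+s_3^+s_4^+\qquad\text{and}\qquad t_4^-t_3^-t_2^-t_1^- .
\end{equation*}
\item[(b)] For unmarked tiles $s,t$ with the same single border side,
\begin{equation*}
  (s_1,t_1)^-\,s_2^+\,(s_3,t_3)^+\,t_2^- .
\end{equation*}
\item[(c)] For tiles $s,t$ with the same two border sides,
\begin{equation*}
  (s_1,t_1)^-\,(s_2,t_2)^+ .
\end{equation*}
\item[(d)] For marked tiles $s^i,t^i$ indexed by $i\in\Z/3$,
\begin{equation*}
  \prod_{i=1}^3\,(s^i_1,t^{i-1}_1)^-\,(s^i_2)^+\,(s^i_3,t^i_3)^+\,(t^i_2)^- .
\end{equation*}
\end{enumerate}
We call the tiles denoted by $s$ \emph{front} tiles, and those denoted by $t$ \emph{back} tiles.

At every corner $ab$ of these words, $\bar a$ and $b$ have a common sign $\epsilon$, and the direction of $b$ is that of $a$ plus $\epsilon$. Hence $\iota(b)-\iota(\bar a)=2\epsilon-1\equiv1\pmod4$, and the words are right-angled. The four families have curvatures $0,0,\frac12,-2$. Corners of sign $+$ correspond to pairs of adjacent non-border sides of front tiles. Corners of sign $-$ correspond in the same way to back tiles. In any gluing, all corners at a vertex have the same sign.

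Consider a flat gluing of words from $\W_M$. It pairs the non-border sides of the front tiles, matching equal colors and opposite directions. Let $\rho_\delta$ be the partial injection sending a front tile to its neighbor in direction $\delta$, so that $\rho_{\delta+2}=\rho_\delta^{-1}$. If $\rho_\delta s$ and $\rho_{\delta+1}s$ are defined, then the corner between these sides lies at a vertex of valence four. Therefore
\begin{equation}
  \rho_\delta\rho_{\delta+1}s=\rho_{\delta+1}\rho_\delta s,
\end{equation}
and both sides are defined. It follows that $(i,j)\mapsto\rho_0^i\rho_1^js$ is a bordered tiling of a product of intervals.

An orbit of a partial injection on a finite set is a path or a cycle. So each interval is either finite, or is all of $\Z$ with the tiling periodic in that direction. By Theorem \ref{thm:Pictures}, both are finite. No front tile occupies two positions, since its position is determined by its distances to the border. Thus the front tiles form a disjoint union of square pictures. The same is true of the back tiles.

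Each picture has four corner tiles, so the gluing contains at least four bigons (c). Suppose that it is connected of genus $g$ and contains exactly four. Then there is one front picture and one back picture. They have equally many boundary tiles, and hence the same size $n$. The total curvature is $2-2g$, so there are exactly $g$ words of the form (d), and each picture has $3g$ marked tiles. The number of polygons is
\begin{equation}
\label{eqn:Area}
  d(n,g)=2(n-2)^2+(4n-4)-2g .
\end{equation}

Conversely, take an $n\times n$ picture with $3g$ marked tiles, and use it for both the front and the back. Use the words (a), (b), (c) with $s=t$ for the unmarked tiles. Divide the marked tiles into consecutive triples $z_1,z_2,z_3$, and for each triple use (d) with
\begin{equation}
  (s^1,s^2,s^3)=(z_1,z_2,z_3),\qquad(t^1,t^2,t^3)=(z_1,z_3,z_2).
\end{equation}
In this word, the front adjacency $z_1z_2$ is coupled with the back adjacency $z_2z_3$, and the front adjacency $z_2z_3$ with the back adjacency $z_1z_2$. Every other adjacency along the boundary is coupled with its own copy. The adjacencies of the two pictures thus define a connected gluing. Its vertices correspond to the $2\times2$ blocks of the pictures, so it is flat. Its curvature shows that it has genus $g$.

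\begin{thm}
\label{thm:Pillows}
Every flat gluing of words from $\W_M$ contains at least four bigons. There is a connected flat gluing of genus $g$ with $d$ polygons, exactly four of them bigons, if and only if $d=d(n,g)$ for some $n\geq3g+2$ such that $M$ signals at time $n$ on input $3g$.
\end{thm}

\subsection{Undecidability}
We can now prove Theorem \ref{thm:Undecidable}. Given a tile set $T$, let $V$ be the sum of $\widehat w$ over the monomials $w$ of $V_T$. By Theorem \ref{thm:Encoding} and Section \ref{sec:Periodic}, $F_1\neq0$ exactly when $T$ has a doubly periodic tiling. Gurevich and Koryakov \cite{GK} proved that no algorithm decides whether this is so. This gives the first part.

For the second part, let $V$ be the sum of $\widehat w$ over the words (a) and (b) of $\W_M$, and let $W$ be the sum over the words (c). Every tuple contributing to the coefficient of $y^4$ in $F_0$ has total curvature two. By Theorems \ref{thm:Encoding} and \ref{thm:Pillows}, this coefficient is nonzero exactly when $M$ signals at some time $n\geq2$ on input $0$. The halting problem reduces to this question.

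\section{Differential Independence}
\label{sec:Independence}
It remains to convert sparse sets of flat gluings into the absence of differential equations.

\subsection{Three criteria}
Put $\theta=q\frac{\mathrm{d}}{\mathrm{d}q}$. Let $f_i$ be power series in $q$ with coefficients in a commutative $\Q$-algebra. Call the family $(f_i)$ \emph{free} if no nonzero polynomial over $\Q$ vanishes on the series $\theta^jf_i$. The first two criteria below are standard. The third is a version for several series of a classical gap theorem; see \cite{LR} for the case of one series.

\begin{thm}
\label{thm:Criteria}
The following statements hold.
\begin{enumerate}
\item If a family of complex series is free, then all derivatives of its members are algebraically independent over $\C(q)$.
\item Let $x$ be an indeterminate, and suppose that $f_i=x^{a_i}(h_i+O(x))$ with $a_i\in\Z$ and $h_i$ independent of $x$. If $(h_i)$ is free, so is $(f_i)$.
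\item Let $f_i$ be complex series with no constant term, whose supports are infinite and have pairwise finite intersections. If the union $e_1<e_2<\cdots$ of their supports satisfies $e_{m+1}/e_m\to\infty$, then $(f_i)$ is free.
\end{enumerate}
\end{thm}

\begin{proof}
(1) A relation over $\C(q)$ is defined over a finitely generated field $K=\Q(q,c_1,\dots,c_l)$ with $c_1,\dots,c_l\in\C$. Let $i$ be least such that the $\theta$-derivatives of $f_1,\dots,f_i$ satisfy a relation over $K$. Choose one of least order $s$ in $f_i$, and then of least degree in $\theta^sf_i$. Its partial derivative with respect to $\theta^sf_i$ does not vanish on our series. Differentiating the relation repeatedly, we express each $\theta^jf_i$ rationally over $K$ in terms of $f_i,\dots,\theta^sf_i$ and the first $j+O(1)$ derivatives of $f_1,\dots,f_{i-1}$. Hence the first $J$ derivatives of $f_1,\dots,f_i$ have transcendence degree at most $(i-1)J+O(1)$ over $\Q$. For large $J$, this contradicts freeness.

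(2) Give $\theta^jf_i$ the weight $a_i$. The part of least weight of a relation for $(f_i)$ is a relation for $(h_i)$.

(3) Let $P$ be a polynomial of degree $s\geq1$ in variables $Y_{ij}$. For some $i_1,\dots,i_s$, the polynomial
\begin{equation*}
  S(z_1,\dots,z_s)=\sum_{j_1,\dots,j_s}\frac{\partial^sP}{\partial Y_{i_1j_1}\cdots\partial Y_{i_sj_s}}z_1^{j_1}\cdots z_s^{j_s}
\end{equation*}
is nonzero. Since the supports are infinite, we can choose distinct, arbitrarily large $z_l$ in the support of $f_{i_l}$ with $S(z_1,\dots,z_s)\neq0$. We take them so large that $z_l$ lies in the support of no other series occurring in $P$, and that $e_m>se_{m-1}$ whenever $e_m\geq\min z_l$.

Comparing largest terms and using induction shows that $z_1+\dots+z_s$ has no other representation as a sum of at most $s$ of the $e_m$. The coefficient of $q^{z_1+\dots+z_s}$ in $P(\theta^jf_i)$ is therefore
\begin{equation*}
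  S(z_1,\dots,z_s)\prod_{l=1}^s[q^{z_l}]f_{i_l}\neq0. \qedhere
\end{equation*}
\end{proof}

\subsection{Two matrices}
By Theorem \ref{thm:Expansion}, each $F_g^d$ is a polynomial over $\Q$ in the coefficients of $V$. A relation over $\Q$ among the $\theta^jF_g$ of a generic potential is thus an identity in those coefficients. It then holds for every potential of degree at most $D$ in at most $k$ matrices, with coefficients in any commutative $\Q$-algebra. By Theorem \ref{thm:Criteria}(1), each case of Theorem \ref{thm:Main} will follow once we exhibit one such potential for which $(F_g)_{g\geq0}$ is free.

Choose a machine $M$ which behaves as follows on input $3g$. It runs through the integers $m=2^g(2j+1)$ for $j=0,1,2,\dots$. For each of them it counts up to $2^{m!}$, returns to the first cell, and signals once. Every positive integer $m$ belongs to exactly one value of $g$, which we denote by $g(m)$. The time $n_m$ of the corresponding signal satisfies
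\begin{equation}
  2^{m!}\leq n_m\leq2^{C\,m!}
\end{equation}
for an absolute constant $C$, so $n_{m+1}/n_m\to\infty$. Since $g(m)\leq\log_2m$, the numbers $d_m=d(n_m,g(m))$ also satisfy $d_{m+1}/d_m\to\infty$.

Let $x,y$ be indeterminates, and consider the two-matrix potential
\begin{equation}
\label{eqn:Special}
  V=\sum_{w\in\W_M}x^{4c(w)}y^{\beta(w)}\,\widehat w,
\end{equation}
where $\beta(w)$ is $1$ for bigons and $0$ otherwise. By \eqref{eqn:Multilinear} and Theorem \ref{thm:Encoding},
\begin{equation}
  F_g=x^{8-8g}\big(\Phi_g+O(x)\big),
\end{equation}
where $\Phi_g\in\Q[y][[q]]$ has nonnegative coefficients. The monomial $y^bq^d$ occurs in $\Phi_g$ exactly when there is a connected flat gluing of genus $g$ with $d$ polygons, $b$ of them bigons. Theorem \ref{thm:Pillows} now gives
\begin{equation}
  \Phi_g=y^4\big(f_g+O(y)\big),
\end{equation}
where $f_g\in\Q[[q]]$ has support
\begin{equation}
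\label{eqn:Support}
  \{d_m : g(m)=g,\ n_m\geq3g+2\}.
\end{equation}

By Theorem \ref{thm:Criteria}(3), the family $(f_g)$ is free. Two applications of Theorem \ref{thm:Criteria}(2) show that $(\Phi_g)$ and then $(F_g)$ are free. This proves the first case of Theorem \ref{thm:Main}, with $D_0$ the degree of \eqref{eqn:Special}.

\subsection{Cubic potentials}
For the second case, we keep the same machine and realize the letters by independent matrices, as in Section \ref{sec:Gluings}. Cut each word $w=a_1\cdots a_j$ of $\W_M$ with $j\geq4$ into the triangles
\begin{equation}
  a_1a_2e_2,\quad\bar e_2a_3e_3,\quad\dots,\quad\bar e_{j-2}a_{j-1}a_j,
\end{equation}
using new letters $e_i$ which belong to $w$ alone. Leave the bigons as they are. For a piece $\Delta$ with $o$ old letters and $o'$ new letters, put $c(\Delta)=1-o/4-o'/2$.

Each new oriented letter occurs in exactly one triangle. Consequently, as we go around an original vertex of a branched gluing, the labels of the corners assemble into corners of words of $\W_M$. The number of corners whose second letter is old is therefore a positive multiple of four at each original vertex. By \eqref{eqn:Euler}, we have $\chi\leq\sum c(\Delta)$. Equality holds exactly when $r=0$ and erasing the new edges gives a flat gluing of words from $\W_M$.

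Take $V=\sum_\Delta x^{4c(\Delta)}y^{\beta(\Delta)}\Delta$, which has degree three. A gluing with four bigons, $g$ words of length $12$, and $d-4-g$ squares is cut into $2d+8g-4$ pieces. The preceding argument thus applies with $d_m$ replaced by $2d_m+8g(m)-4$ in \eqref{eqn:Support}. Taking $k_0$ to be the number of matrices used completes the proof of Theorem \ref{thm:Main}.

\subsection{Two commutators}
We end with Theorem \ref{thm:TwoCommutators}. Its potential is $V_T$ for a set of two tiles, whose tilings are the two-colorings of the columns of $\Z^2$. A subgroup of finite index has a unique basis $(a,c),(0,b)$ with $a,b\geq1$ and $0\leq c<b$, and it fixes $2^a$ tilings. By Theorem \ref{thm:Lind},
\begin{equation}
  F_1=\sum_{a,b\geq1}\frac{2^aq^{ab}}{a}=\sum_{b\geq1}\log\frac1{1-2q^b}.
\end{equation}
Hence
\begin{equation}
  f=\theta F_1=\sum_{a\geq1}2^ar_a,\qquad r_a=\frac{q^a}{(1-q^a)^2}\in\Z[[q]].
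\end{equation}

Suppose that $F_1$ is not differentially transcendental. By the proof of Theorem \ref{thm:Criteria}(1), its derivatives have finite transcendence degree over $\Q$. So there is a nonzero $P\in\Z[Y_0,\dots,Y_s]$ with
\begin{equation*}
  P[f]:=P(f,\theta f,\dots,\theta^sf)=0 .
\end{equation*}
Write $P_j=\partial P/\partial Y_j$. Choosing $s$ minimal, and then the degree in $Y_s$ minimal, we have $P_s[f]\neq0$.

Let $2^v$ be the largest power of two dividing $(s+1)!\,P_s[f]$ in $\Z[[q]]$, and put $u_0=\sum_{a\leq v}2^ar_a$. Since $f\equiv u_0\pmod{2^{v+1}}$, we can write
\begin{equation}
\label{eqn:Separant}
  (s+1)!\,P_s[u_0]=2^v\frac AB .
\end{equation}
Here $A\in\Z[q]$ is nonzero modulo $2$, and $B$ is a product of factors $1-q^a$ with $a\leq v$.

Choose an odd prime $p>\max(v,\deg A+1)$. Let $R\subset\Z[[q]]$ be the ring obtained from $\Z[q]$ by inverting every $1-q^a$ with $p\nmid a$. It is stable under $\theta$, and $R\cap2^l\Z[[q]]=2^lR$ for all $l$. Since $p+v<2p$, the series
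\begin{equation*}
  u=\sum_{a\leq p+v,\ a\neq p}2^ar_a
\end{equation*}
lies in $R$. We have $f\equiv u+2^pr_p\pmod{2^{p+v+1}}$, so Taylor's formula gives
\begin{equation}
  P[u]+2^p\sum_{j=0}^sP_j[u]\,\theta^jr_p\equiv0\pmod{2^{p+v+1}} .
\end{equation}

After multiplication by $(1-q^p)^{s+2}$, this is a congruence in $R$. We evaluate it at a primitive $p$th root of unity $\omega$, which maps $R$ to $\Z[\omega,1/p]$. Only the term $j=s$ survives, and $(1-q^p)^{s+2}\theta^sr_p$ takes the value $p^s(s+1)!$. Thus $(s+1)!\,P_s[u](\omega)$ is divisible by $2^{v+1}$.

Now $u\equiv u_0\pmod{2^{v+1}R}$, so \eqref{eqn:Separant} shows that $A(\omega)$ is divisible by $2$ in $\Z[\omega,1/p]$. The powers $1,\omega,\dots,\omega^{p-2}$ are a basis of this ring over $\Z[1/p]$, and $\deg A\leq p-2$. Every coefficient of $A$ is therefore even. This contradiction proves Theorem \ref{thm:TwoCommutators}.

\end{document}
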